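\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rr}{\mathcal{R}_{\text{ratio}}}
\newcommand{\Ra}{\mathcal{R}_{\text{ratio}}^{\text{anc}}}
\DeclareMathOperator{\kl}{kl}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{On the optimal cost of learning with a large Rashomon ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
When a proportion $r$ of a family of classifiers has loss at most $\tau$, one can learn by drawing classifiers at random and keeping a good one. Coupkova and Boutin proved such a guarantee for the rule that evaluates every drawn classifier on every training point. We strengthen their theorem so that it holds under a limited budget of loss evaluations, and we show that the result is optimal. Suppose that we want loss at most $\tau+\varepsilon$ with probability $1-\delta$, and put $k=\ln(1/\delta)$ and $V=(\tau+\varepsilon)/\varepsilon^2$. Up to universal constants, it is necessary and sufficient to use $k/r$ classifiers, $V(k+\ln(1/r))$ training points and $Vk(1/r+\ln^2k)$ evaluations. One rule attains all three values at once. The bound on evaluations is also new for infinite-armed bandits. In that setting we further remove a logarithmic factor left by Gong and Sellke, and we prove that a logarithmic factor left open by de Heide et al.\ is necessary when the gap is unknown.

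\section{Introduction}
A classification problem often has many solutions of nearly the same quality, an effect that Breiman \cite{breiman} named after the film Rashomon. The Rashomon ratio \cite{semenova} is the fraction of a family of classifiers that these solutions occupy. If it is large, a short list of random classifiers is likely to contain one of them, and training reduces to finding it in the list.

The main result of Coupkova and Boutin \cite[Theorems 2 and 3]{cb} makes this precise for an infinite family with a probability measure. Let the loss take values in $[0,1]$, let $L^\star$ be the infimum of the population loss, and let $r$ be the measure of the classifiers with loss at most $L^\star+\gamma$. Draw $N$ classifiers, where $(1-r)^N\le\delta$. Then, outside an event of probability $O(\delta)$, their smallest empirical loss on $n$ points is at most $L^\star+\gamma+\sqrt{\ln(1/\delta)/(2n)}$, and at least $L^\star$ minus a generalization term. The motivation in \cite{cb} is to reduce the amount of training. However, the rule computes all $Nn$ losses, and no lower bound is given.

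In the first part of this paper we prove a stronger form of that theorem (Theorem \ref{main}). It concerns a classifier found with a prescribed number $T$ of loss evaluations, and it tightens when the losses are small. Letting $T\to\infty$ gives back the guarantee of \cite{cb} for a random subset. The main ingredient is a sharp analysis of an elimination tournament (Theorem \ref{tournament}). We also record a short improvement of the estimation guarantee in \cite{cb} (Theorem \ref{estimation}).

In the second part we show that only the constants can be improved (Theorem \ref{optimal}). Write $\tau=L^\star+\gamma$, $k=\ln(1/\delta)$ and $V=(\tau+\varepsilon)/\varepsilon^2$. The resources used to reach population loss $\tau+\varepsilon$ with probability $1-\delta$ have the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
 & sufficient by \cite{cb} & necessary and sufficient\\
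\hline
classifiers $N$ & $k/r$ & $k/r$\\
training points $n$ & $\varepsilon^{-2}\left(k+\ln\frac1r\right)$ & $V\left(k+\ln\frac1r\right)$\\
evaluations $T$ & $\varepsilon^{-2}\,\frac kr\left(k+\ln\frac1r\right)$ & $Vk\left(\frac1r+\ln^2k\right)$\\
\hline
\end{tabular}
\end{center}
The first two rows rest on classical arguments. Our contribution is the last row, in both directions, and the fact that it is attained together with the other two. In particular, the benefit of a large Rashomon ratio saturates: the cost of training falls in proportion to $1/r$ until $r$ reaches $1/\ln^2k$, and then it stops falling.

We finish with two variations. A rule that is not told the accuracy it should aim for must lose a logarithmic factor (Theorem \ref{unknown}). If the budget only has to be met on average, the term $\ln^2k$ disappears (Theorem \ref{average}).

\section{Related work}
The guarantee of \cite{cb} extends results of Semenova et al.\ \cite{semenova} on finite families. Faster statistical rates for small losses are classical \cite{vapnik}. Saving evaluations by dropping poor models early goes back at least to Maron and Moore \cite{maron}, and it is applied to random configurations in Hyperband \cite{hyperband}.

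The strongest earlier bounds on evaluations that we know come from infinite-armed bandits, where a classifier is an arm and an evaluation is a pull. For a fixed budget and constant $r$, Grossman and Moshkovitz \cite{gm} proposed an algorithm with $O(\varepsilon^{-2}k\ln^2(k/\varepsilon))$ pulls. The closest work to ours is that of Gong and Sellke \cite{gs}. They showed that $k\ln^2k$ is the right order, and found the leading constant, in the limit $\delta\to0$ with all other parameters fixed. The ratio $r$ does not appear in that limit. We do not recover their constant, but our bounds match for all $r,\tau,\varepsilon,\delta$ at once, including $\tau=0$. For the expected number of pulls, \cite{gs} gives $O(\varepsilon^{-2}k\ln(1/r)/r)$, against a lower bound $\Omega(\varepsilon^{-2}k/r)$ from \cite{aziz,ck}. Theorem \ref{average} closes this gap by combining their two-stage scheme with a grouping device of Ren et al.\ \cite{ren}.

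Our tournament is a version of median elimination \cite{evendar} and sequential halving \cite{karnin} with a different schedule. Zhao et al.\ \cite{zhao} studied when sequential halving comes within $\varepsilon$ of the $m$-th best of $N$ arms. In their bound on the budget, the coefficient of $k/\varepsilon^2$ has order $(N/m)\ln^2(2m)\ln N$; they also give a schedule that removes the logarithms from the minimax simple regret. Theorem \ref{tournament} lowers the coefficient to $N/m+\ln^2N$, which is $O(N/m+\ln^2m)$, for all $m$ simultaneously.

De Heide et al.\ \cite{deheide} assume that a proportion $r$ of the arms is optimal and that the others are worse by at least $\Delta$. Without knowing $r$ or $\Delta$, their algorithm errs with probability at most $2\ln T\exp(-crT\Delta^2/\ln T)$. They ask whether the logarithm in the exponent is needed. Theorem \ref{unknown} shows that it is when $\Delta$ is unknown, even if $r$ is known. Carpentier and Locatelli \cite{cl} found a price of the same kind for finitely many arms with a unique best arm.

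\section{Preliminaries}
\subsection{Notation}
A \emph{problem} consists of a distribution of labeled points $(\bs x,y)$, a family $\mc F$ of classifiers with a probability measure $\rho$, and a loss $l$ with values in $[0,1]$. Any bounded loss can be rescaled to this range. We assume that $l(f(\bs x),y)$ is jointly measurable in $(f,\bs x,y)$. The dataset $\mc S$ consists of $n$ i.i.d.\ points. We write $L(f)$ for the population loss, $\hat L(f)$ for the average loss on $\mc S$, and $L^\star=\inf_{f\in\mc F}L(f)$. The classifiers $f_1,\dots,f_N$ are drawn i.i.d.\ from $\rho$, independently of $\mc S$. The letters $c,C$ denote positive universal constants.

\subsection{Rashomon ratio, selection rules}
The first definition follows \cite{cb,semenova}.

\begin{definition}[Rashomon ratios]
The true Rashomon ratio and the true anchored Rashomon ratio are
\[
\Rr(\gamma)=\rho\{f:L(f)\le L^\star+\gamma\},\qquad \Ra(\tau)=\rho\{f:L(f)\le\tau\}.
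\]
\end{definition}

\begin{definition}[selection rule]
A selection rule with resources $(N,n,T)$ may read $\mc S$ and use internal randomness. It learns about the classifiers only by evaluating entries of the $N\times n$ table $l(f_i(\bs x_j),y_j)$. After at most $T$ adaptively chosen evaluations, it returns an index in $\{1,\dots,N\}$. We denote the corresponding classifier by $\hat f$.
\end{definition}

\begin{definition}[reliable rule]
A selection rule is $(\tau,\varepsilon,r,\delta)$-reliable if $P(L(\hat f)>\tau+\varepsilon)\le\delta$ for every problem with $\Ra(\tau)\ge r$.
\end{definition}

A rule may depend on these four parameters. The rule of \cite{cb} evaluates the whole table, so it has $T=Nn$.

\subsection*{Notes about the scale on which losses are compared}
Let $\kl(p\|q)$ be the relative entropy between Bernoulli distributions. The standard comparisons with total variation, Hellinger distance and $\chi^2$ divergence give
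\begin{equation}\label{klbounds}
\max\left\{2(p-q)^2,\ (\sqrt p-\sqrt q)^2\right\}\le\kl(p\|q)\le\frac{(p-q)^2}{q(1-q)}.
\end{equation}
Throughout, $\psi$ is either $\psi(p)=\sqrt2\,p$ or $\psi(p)=\sqrt p$. The first choice gives additive bounds like those of \cite{cb}. The second is better for small losses.

Let $\hat p$ be the average of $t$ i.i.d.\ variables in $[0,1]$ with mean $p$. By \cite[Theorem 1]{hoeffding}, $P(\hat p\ge q)\le e^{-t\kl(q\|p)}$ for $q\ge p$, and likewise for the lower tail. Together with (\ref{klbounds}), this gives, for $x\ge0$,
\begin{equation}\label{tail}
P\big(\psi(\hat p)\ge\psi(p)+x\big)\le e^{-tx^2},\qquad P\big(\psi(\hat p)\le\psi(p)-x\big)\le e^{-tx^2}.
\end{equation}

\section{Estimation of the Rashomon ratio from one dataset - guarantees}
Before relying on a large ratio, one may wish to estimate it by $\tilde{\mc R}(\tau)=\frac1N\sum_{i=1}^N\one(\hat L(f_i)\le\tau)$. Theorem 1 of \cite{cb} treats one threshold and splits the data among the classifiers, so it requires $n$ of order $N\ln(N/\delta)/\varepsilon^2$. An elementary argument removes the dependence on $N$ and covers all thresholds.

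\begin{theorem}\label{estimation}
Let $\varepsilon,\eta>0$. With probability at least $1-\frac4\eta e^{-2n\varepsilon^2}-2e^{-N\eta^2/2}$, we have for all $\tau$
\[
\Ra(\tau-\varepsilon)-\eta\le\tilde{\mc R}(\tau)\le\Ra(\tau+\varepsilon)+\eta.
\]
\end{theorem}
\begin{proof}
Let $B=\rho\{f:|\hat L(f)-L(f)|>\varepsilon\}$. By (\ref{tail}) and Fubini's theorem, $EB\le2e^{-2n\varepsilon^2}$, so $P(B>\eta/2)\le\frac4\eta e^{-2n\varepsilon^2}$. For every $\tau$, the number $\rho\{\hat L\le\tau\}$ lies between $\Ra(\tau-\varepsilon)-B$ and $\Ra(\tau+\varepsilon)+B$. Given $\mc S$, the values $\hat L(f_i)$ are i.i.d. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} therefore gives $P(\sup_\tau|\tilde{\mc R}(\tau)-\rho\{\hat L\le\tau\}|>\eta/2)\le2e^{-N\eta^2/2}$.
\end{proof}

\section{Elimination tournament applied to a finite family}
In this section there are $N\ge2$ fixed candidates. Evaluating candidate $i$ returns an independent sample from a fixed distribution on $[0,1]$ with mean $p_i$. We write $p_{(m)}$ for the $m$-th smallest mean.

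\begin{definition}[tournament]
Given a budget $T\ge6N$, put
\[
J=\lceil\log_8N\rceil,\qquad N_j=\left\lceil\frac N{8^j}\right\rceil,\qquad t_j=\left\lfloor\frac T{6N}\left(4^j+\frac{8^j}J\right)\right\rfloor.
\]
In round $j=0,\dots,J-1$, evaluate each of the $N_j$ remaining candidates $t_j$ times, and keep the $N_{j+1}$ with the smallest averages in that round. Break ties by index. Return the last remaining candidate $\hat\imath$.
\end{definition}

For $j<J$ we have $N_j\le2N/8^j$, so the number of evaluations is at most $\sum_{j<J}\frac T3(2^{-j}+1/J)\le T$. The term $4^j$ protects the early rounds, where good candidates may be rare. The term $8^j/J$ protects the late rounds, where few candidates are left.

\begin{lemma}[one round]\label{round}
Evaluate each of $M$ candidates $t$ times and keep the $M'=\lceil M/8\rceil$ with the smallest averages. Let $1\le g\le M$ and $1\le g'\le\min\{\lceil g/2\rceil,\lceil M'/2\rceil\}$ be integers. Let $u$ be the $g$-th smallest value of $\psi(p_i)$ among all candidates, and $u'$ the $g'$-th smallest among those kept. Then for $z\ge0$
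\[
P\left(u'-u>\frac{10}{\sqrt t}+z\right)\le\exp\left(-\frac{gtz^2}{64}\right).
\]
\end{lemma}
\begin{proof}
Let $\hat p_i$ be the averages. Put $x=5/\sqrt t+z/2$ and suppose that $u'>u+2x$. Then at most $g'-1$ kept candidates have $\psi(p_i)\le u+2x$. Hence at least $M'/2\ge M/16$ kept candidates have $\psi(p_i)>u+2x$, and at least $g/2$ of the $g$ best candidates are dropped. There are two cases.
\begin{itemize}
\item[(i)] All kept candidates have $\psi(\hat p_i)\le u+x$. Then at least $M/16$ candidates have $\psi(\hat p_i)\le\psi(p_i)-x$.
\item[(ii)] Some kept candidate has $\psi(\hat p_i)>u+x$. Then so do all dropped candidates, and at least $g/2$ of the $g$ best have $\psi(\hat p_i)\ge\psi(p_i)+x$.
\end{itemize}
By independence, (\ref{tail}) and a union bound over subsets, the total probability is at most
\[
\left(2e^{-tx^2/16}\right)^M+\left(2e^{-tx^2/2}\right)^g.
\]
Since $tx^2\ge25+tz^2/4$ and $2e^{-25/16}<1/2$, each term is at most $\frac12e^{-gtz^2/64}$.
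\end{proof}

A union bound over the rounds would cost an extra factor $J$. We avoid it by adding up the deteriorations as random variables.

\begin{theorem}\label{tournament}
For every $m\in\{1,\dots,N\}$ and $v>0$, with probability at least $1-e^{-v}$,
\[
\psi(p_{\hat\imath})\le\psi(p_{(m)})+175\sqrt{\frac NT}+40\sqrt{\frac vT\left(\frac Nm+J^2\right)}.
\]
\end{theorem}
\begin{proof}
Put $g_j=\min\{\lceil m/2^j\rceil,\lceil N_j/2\rceil\}$ for $0\le j\le J$. Let $u_j$ be the $g_j$-th smallest value of $\psi(p_i)$ among the $N_j$ candidates left after $j$ rounds. Then $u_0\le\psi(p_{(m)})$ and $u_J=\psi(p_{\hat\imath})$. Since $N_{j+1}=\lceil N_j/8\rceil$, we have $g_{j+1}\le\min\{\lceil g_j/2\rceil,\lceil N_{j+1}/2\rceil\}$. Define
\[
Y_j=\max\left\{0,\ u_{j+1}-u_j-\frac{10}{\sqrt{t_j}}\right\},\qquad \sigma_j^2=\frac{64}{g_jt_j}.
\]
Conditionally on the earlier rounds, Lemma \ref{round} gives $P(Y_j>z)\le e^{-z^2/\sigma_j^2}$. Under the same conditioning, for $\xi>0$,
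\[
Ee^{\xi Y_j}\le1+\xi\int_{-\infty}^\infty e^{\xi z-z^2/\sigma_j^2}dz=1+\sqrt\pi\,\xi\sigma_je^{\xi^2\sigma_j^2/4}\le\exp\left(\sqrt\pi\,\xi\sigma_j+\frac{\xi^2\sigma_j^2}4\right).
\]
Let $\sigma^2=\sum_{j<J}\sigma_j^2$. Multiplying these bounds and applying Markov's inequality with $\xi=2\sqrt v/\sigma$, we get $\sum_jY_j\le\sqrt\pi\sum_j\sigma_j+\sigma\sqrt v$ with probability at least $1-e^{-v}$. As $\sqrt\pi\,\sigma_j\le15/\sqrt{t_j}$, on this event
\[
u_J\le u_0+25\sum_{j<J}t_j^{-1/2}+\sigma\sqrt v.
\]
Because $T\ge6N$, we have $t_j\ge\frac T{12N}(4^j+8^j/J)$. Hence $\sum_jt_j^{-1/2}\le2\sqrt{12N/T}\le7\sqrt{N/T}$. Finally, $1/g_j\le2^j/m+2\cdot8^j/N$, so
\[
\sigma^2\le64\cdot\frac{12N}T\sum_{j<J}\left(\frac{2^{-j}}m+\frac{2J}N\right)\le\frac{1536}T\left(\frac Nm+J^2\right),
\]
and $1536<40^2$.
\end{proof}

\section{Advantage of a large Rashomon ratio under a limited budget}
We run the tournament on $f_1,\dots,f_N$. Each evaluation uses a point chosen uniformly from $\mc S$, independently of all other choices. Given $\mc S$ and the classifiers, this is the setting of the previous section with $p_i=\hat L(f_i)$. The rule depends only on $N$ and $T$; the other parameters below enter only the analysis.

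\begin{theorem}[random subset under a limited budget]\label{main}
Let $N\ge2$ and $T\ge6N$, and let $\hat f$ be the winner of the tournament. Let $0\le\gamma\le1-L^\star$, $r=\Rr(\gamma)$, $\delta\in(0,1)$ and $\lambda\ge1$. With probability at least $1-(1-r+re^{-\lambda})^N-4\delta$, both of the following hold:
\begin{align}
\psi(\hat L(\hat f))&\le\psi(L^\star+\gamma)+\sqrt{\frac{\ln(1/\delta)}n}+240\sqrt{\frac{\lambda N+J^2\ln(1/\delta)}T},\label{upper}\\
\psi(L^\star)\le\psi(L(\hat f))&\le\psi(\hat L(\hat f))+\sqrt{\frac{\ln(N/\delta)}n}.\label{lower}
\end{align}
\end{theorem}
\begin{proof}
Put $k=\ln(1/\delta)$ and condition on $f_1,\dots,f_N$. Let $m$ be the number of indices with $L(f_i)\le L^\star+\gamma$. We show that the conditional probability of failure is at most $e^{-\lambda m}+4\delta$. This suffices, because $m$ is binomial and $Ee^{-\lambda m}=(1-r+re^{-\lambda})^N$. The claim is trivial for $m=0$, so assume $m\ge1$.
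\begin{itemize}
\item[(i)] (Empirical loss) By (\ref{tail}), each of these $m$ classifiers violates
\[
\psi(\hat L(f_i))\le\psi(L^\star+\gamma)+\sqrt{k/n}
\]
with probability at most $\delta$. By Markov's inequality, with probability at least $1-2\delta$, at least $m'=\lceil m/2\rceil$ of them satisfy it. For such a dataset, apply Theorem \ref{tournament} with $m'$ and $v=\min\{\lambda m,k\}$. It fails with probability at most $e^{-\lambda m}+\delta$. Since $v(N/m'+J^2)\le2\lambda N+J^2k$ and $175+40\sqrt2<240$, its conclusion implies (\ref{upper}).
\item[(ii)] (Population loss) By (\ref{tail}) and a union bound, with probability at least $1-\delta$, all $i$ satisfy $\psi(L(f_i))\le\psi(\hat L(f_i))+\sqrt{\ln(N/\delta)/n}$. This gives (\ref{lower}).\qedhere
\end{itemize}
\end{proof}

Take $\psi(p)=\sqrt2\,p$, and let $T\to\infty$ and then $\lambda\to\infty$. The winner becomes an empirical minimizer, and with probability at least $1-(1-r)^N-4\delta$ we obtain
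\[
L^\star-\sqrt{\frac{\ln(N/\delta)}{2n}}\le\min_i\hat L(f_i)\le L^\star+\gamma+\sqrt{\frac{\ln(1/\delta)}{2n}}.
\]
Up to the constant in front of $\delta$, this is the guarantee of \cite{cb} for a random subset.

\section{Optimal cost of learning for a given Rashomon ratio}
In this section we fix
\begin{equation}\label{range}
0\le\tau\le\tfrac12,\qquad0<\varepsilon\le\tfrac18,\qquad0<r\le\tfrac12,\qquad0<\delta\le\tfrac18,
\end{equation}
and we put $k=\ln(1/\delta)$, $V=(\tau+\varepsilon)/\varepsilon^2\ge8$ and $b=\tau+2\varepsilon\le3/4$.

\subsection{Reduction to coin tossing}
A \emph{coin strategy} is given $N$ coins, makes at most $T$ adaptively chosen tosses, and selects a coin $\hat\imath$. The bias of a coin is its probability of showing a one. We write $P_\mu$ for the law of the experiment when the biases are i.i.d.\ from a finitely supported distribution $\mu$, and $T_i$ for the number of tosses of coin $i$.

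The transcript consists of the internal randomness and all outcomes. Given the internal randomness and biases $p_1,\dots,p_N$, a transcript that the strategy can produce has probability $\prod_i\ell_i(p_i)$, where $\ell_i(p)$ is the likelihood of the outcomes of coin $i$ under bias $p$. Sums over transcripts below include an average over the internal randomness.

\begin{lemma}\label{reduction}
For every selection rule with resources $(N,n,T)$ there is a coin strategy with at most $T$ tosses that has the following property. For every $\mu$ and every integer $M\ge1$ there is a problem in which $\rho$ first draws $p\sim\mu$ and then draws a classifier of loss $\lfloor pM\rfloor/M$. As $M\to\infty$, the law of the value $p$ belonging to $\hat f$ converges to the law of $p_{\hat\imath}$ under $P_\mu$.

In particular, if the rule is $(\tau,\varepsilon,r,\delta)$-reliable and $\mu([0,\tau])\ge r$, then $P_\mu(p_{\hat\imath}=b)\le\delta$.
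\end{lemma}
\begin{proof}
Let the input be uniform on $[0,1]$, let the label be $0$, and use the 0/1 loss. Divide $[0,1]$ into $M$ equal intervals. Given $p$, let $f$ be the indicator of a uniformly chosen union of $\lfloor pM\rfloor$ of them.

With probability tending to one, the $n$ points lie in different intervals. Given such points and $p_1,\dots,p_N$, the rows of the table are independent. Row $i$ is a sample without replacement from $M$ bits, of which $\lfloor p_iM\rfloor$ are ones. Its law does not depend on the points, and it converges to that of $n$ independent tosses with bias $p_i$. Thus the joint law of the data, the $p_i$ and the table converges in total variation.

The coin strategy generates the data itself and runs the rule, tossing coin $i$ whenever a new entry of row $i$ is requested. The last claim holds because $\lfloor pM\rfloor/M\le p$, while $\lfloor bM\rfloor/M>\tau+\varepsilon$ for large $M$.
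\end{proof}

\subsection{Lower bound when good classifiers are rare}
We write $[a]$ for the point mass at $a$.

\begin{lemma}\label{mixture}
Let $\mu=(1-w)[a]+w\nu$, where $0<a<1$, $0<w\le1/2$ and $\nu$ is a finitely supported distribution. Let $Q$ be the law under which all coins have bias $a$, and put $Z_i=\int\ell_i(p)\,\nu(dp)/\ell_i(a)$. Then
\begin{equation}\label{product}
P_\mu(p_{\hat\imath}=a)\ge(1-w)\,E_Q\prod_{i\ne\hat\imath}(1-w+wZ_i).
\end{equation}
If $\nu$ is supported in $(0,1)$ and $I=-E_Q\sum_i\ln Z_i$, then $P_\mu(p_{\hat\imath}=a)\ge0.3\,e^{-2wI}$.
\end{lemma}
\begin{proof}
The probability of seeing a given transcript, with its selected coin coming from the first component of $\mu$, is $(1-w)\ell_{\hat\imath}(a)\prod_{i\ne\hat\imath}\int\ell_i\,d\mu$. Summing over transcripts gives (\ref{product}).

Each $Z_i$ is the final value of a likelihood ratio martingale with bounded horizon, so $E_QZ_i=1$. For $z>0$ we have $z-1-\ln z\ge0$ and $\ln z\le1+(z-1-\ln z)$. Therefore
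\[
E_Q\ln Z_{\hat\imath}\le1+E_Q\sum_i(Z_i-1-\ln Z_i)=1+I,
\]
and so $E_Q\sum_{i\ne\hat\imath}\ln Z_i\ge-1-2I$. Using $1-w+wz\ge z^w$ and Jensen's inequality in (\ref{product}), we get the lower bound $(1-w)e^{-w}e^{-2wI}\ge0.3\,e^{-2wI}$.
\end{proof}

\begin{lemma}\label{rare}
Every $(\tau,\varepsilon,r,\delta)$-reliable rule has $T\ge Vk/(96r)$.
\end{lemma}
\begin{proof}
We use Lemma \ref{mixture} with $a=b$ and $w=r$.
\begin{itemize}
\item[(i)] If $\tau\ge\varepsilon$, take $\nu=[\tau]$. Each toss contributes $\kl(b\|\tau)$ to $I$, so by (\ref{klbounds}) we have $I\le8T\varepsilon^2/\tau\le16T/V$.
\item[(ii)] If $\tau<\varepsilon$, take $\nu=[0]$. A factor in (\ref{product}) is at least $1$ if the coin has shown no ones, and it is always at least $1-r\ge e^{-2r}$. Under $Q$, the expected total number of ones is at most $bT\le6T/V$. By Jensen's inequality, the right side of (\ref{product}) is at least $\frac12e^{-12rT/V}$.
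\end{itemize}
In both cases Lemma \ref{reduction} gives $\delta\ge\frac14e^{-32rT/V}$. Finally, $\ln(1/(4\delta))\ge k/3$ because $\delta\le1/8$.
\end{proof}

\subsection{Lower bound when good classifiers are abundant}
Even if half of the coins are good, there is a small chance that every coin looks slightly worse each time its number of tosses doubles. The idea of such a slow deterioration is due to Gong and Sellke \cite{gs}. We implement it by a change of measure whose cost is bounded uniformly in all parameters.

\begin{lemma}\label{abundant}
For every integer $K\ge1$ there is a distribution $\mu$ with $\mu(\{\tau\})=1/2$ such that every coin strategy with at most $T$ tosses satisfies
\[
P_\mu(p_{\hat\imath}=b)\ge\exp\left(-\frac{4200}{K^2}\left(\frac TV+3\cdot4^K\right)\right).
\]
\end{lemma}
\begin{proof}
Put $h=(\sqrt b-\sqrt\tau)/K$, so that $h^2\le4\varepsilon^2/(bK^2)\le4/(VK^2)$. To each \emph{level} $a=0,\dots,K$ assign the bias $\theta_a=(\sqrt\tau+ah)^2$. Thus $\theta_0=\tau$ and $\theta_K=b$. Let $\mu$ give mass $1/2$ to $\theta_0$ and mass $1/(2K)$ to each other $\theta_a$. For a vector $A$ of levels, write $\mu(A)$ for its probability under the product measure.

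Define \emph{checkpoints} $s_j=2^{K+j}\lceil V\rceil$ for $j=1,\dots,K$, and put $s_0=0$. We extend the strategy by tossing the selected coin $s_K+1$ more times, without changing the selection. Then $T_{\hat\imath}>s_K$, and the total number of tosses is at most $T'=T+3\cdot4^KV$.

\medskip\noindent(i) (Deteriorating coins) Define a law $Q$ as follows. Draw the initial levels $A=(A_i)$ with probability $\mu(A)$, and put $A_i^j=\min\{A_i+j,K\}$. Toss number $u$ of coin $i$ uses level $A_i^j$, where $j$ is the number of checkpoints smaller than $u$. Let $B_i=A_i^j$, where $j$ is the number of checkpoints smaller than $T_i$. The vector $B$ of final levels is a function of $A$ and the transcript $H$, and $B_{\hat\imath}=K$.

Let $Q_A(H)$ be the probability of $H$ given $A$, and let $P_B(H)$ be its probability for ordinary coins with fixed levels $B$. Put $D=\ln(Q_A(H)/P_B(H))$.

Fix $H$. The map $A\mapsto B$ can change only the coordinates with $T_i>s_1$, and there are at most $T'/s_1$ of them. Every level has mass at least $1/(2K)$. So the vectors $A$ that map to a given $B$ have total mass at most $(2K)^{T'/s_1}\mu(B)$. Consequently,
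\begin{align}
P_\mu(p_{\hat\imath}=b)&=\sum_H\sum_{B:B_{\hat\imath}=K}\mu(B)P_B(H)\ge(2K)^{-T'/s_1}\sum_H\sum_A\mu(A)P_{B(A,H)}(H)\nonumber\\
&\ge(2K)^{-T'/s_1}E_Qe^{-D}\ge\exp\left(-\frac{T'\ln(2K)}{s_1}-E_QD\right).\label{change}
\end{align}

\noindent(ii) (Cost of one checkpoint) Condition on $A$. Let $\ell_{ij}(a)$ be the likelihood of the first $s_j$ outcomes of coin $i$ under the constant bias $\theta_a$. Write the likelihood of each block between checkpoints as a quotient of the likelihoods of two initial segments. The product telescopes to
\begin{equation}\label{telescope}
D=\sum_i\sum_{j=1}^K\one(T_i>s_j)\ln\frac{\ell_{ij}(A_i^{j-1})}{\ell_{ij}(A_i^j)}.
\end{equation}
The denominators are positive because $A_i^j\ge1$, and the numerators are positive $Q$-almost surely.

Fix $i$ and $j$, and write $s=s_j$ and $\theta=\theta_{A_i^j}\in(0,3/4]$. For $u\le s$, let $q_u\le\theta$ be the bias of toss $u$ of coin $i$, and let $X_u$ be its outcome. Put $W=\sum_{u\le\min\{T_i,s\}}(X_u-q_u)$. This is the final value of a martingale indexed by the steps of the strategy. Each toss of coin $i$ adds conditional variance at most $\theta$, so
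\begin{equation}\label{variance}
E_Q(W^2\mid A)\le\theta\,E_Q(T_i\mid A).
\end{equation}
For $v=1,\dots,j$, at most $2^{1-v}s$ tosses have numbers in $(s_{j-v},s_{j-v+1}]$. Their level is at most $v$ below $A_i^j$, so they satisfy $\theta-q_u\le2vh\sqrt\theta$. Since $\sum_{v\ge1}v2^{1-v}=4$, we get
\[
0\le\sum_{u\le s}(\theta-q_u)\le8sh\sqrt\theta.
\]
Suppose that $T_i>s$, and let $S=\sum_{u\le s}X_u$. The numerator in (\ref{telescope}) is at most the likelihood under the bias $S/s$. By (\ref{klbounds}), it follows that
\[
\ln\frac{\ell_{ij}(A_i^{j-1})}{\ell_{ij}(A_i^j)}\le s\kl(S/s\,\|\,\theta)\le\frac{4(S-s\theta)^2}{s\theta}\le\frac{8W^2}{s\theta}+512sh^2.
\]

\noindent(iii) (Total cost) We sum over $i$ and $j$, using (\ref{variance}) together with $\sum_j1/s_j\le2/s_1$ and $\sum_js_j\one(T_i>s_j)\le2T_i$. This gives $E_QD\le16T'/s_1+1024h^2T'$. Hence
\[
\frac{T'\ln(2K)}{s_1}+E_QD\le\frac{T'}V\left(\frac{16+\ln(2K)}{2^{K+1}}+\frac{4096}{K^2}\right)\le\frac{4200\,T'}{VK^2},
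\]
and (\ref{change}) completes the proof.
\end{proof}

\subsection{Matching bounds for all three resources}

\begin{theorem}[optimal cost]\label{optimal}
Assume (\ref{range}) and put
\[
N^\star=\frac kr,\qquad n^\star=V\left(k+\ln\frac1r\right),\qquad T^\star=Vk\left(\frac1r+\ln^2k\right).
\]
\begin{itemize}
\item[(i)] The tournament is $(\tau,\varepsilon,r,\delta)$-reliable for a choice of resources with $N\le CN^\star$, $n\le Cn^\star$ and $T\le CT^\star$.
\item[(ii)] Every $(\tau,\varepsilon,r,\delta)$-reliable selection rule has $N\ge cN^\star$, $n\ge cn^\star$ and $T\ge cT^\star$. Each of these bounds holds however large the other two resources are.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take
\[
N=\left\lceil\frac2r\ln\frac5\delta\right\rceil,\qquad n=\left\lceil64V\ln\frac{5N}\delta\right\rceil,\qquad T=\left\lceil960^2\,V\left(N+J^2\ln\frac5\delta\right)\right\rceil.
\]
These have the stated orders, since $J\le C(1+\ln k+\ln(1/r))$ and $\ln^2(1/r)\le1/r$. Apply Theorem \ref{main} with $\psi(p)=\sqrt p$, $\gamma=\tau-L^\star$, $\lambda=1$ and $\delta/5$ in place of $\delta$. The probability of failure is at most $e^{-rN/2}+4\delta/5\le\delta$. Outside this event,
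\[
\sqrt{L(\hat f)}\le\sqrt\tau+\frac2{8\sqrt V}+\frac1{4\sqrt V}=\sqrt\tau+\frac\varepsilon{2\sqrt{\tau+\varepsilon}}\le\sqrt{\tau+\varepsilon}.
\]

(ii) We take the three resources in turn.

\emph{Evaluations.} Let $K=\lceil\log_4k\rceil\ge1$, so that $4^K\le4k$. Since $r\le1/2$, Lemmas \ref{reduction} and \ref{abundant} give $kK^2/4200\le T/V+12k$. Lemma \ref{rare} gives $T/V\ge k/(96r)\ge k/48$, and hence $12k\le576\,T/V$. Therefore $T\ge cVk\ln^2k$. Adding the bound of Lemma \ref{rare} gives $T\ge cT^\star$.

\emph{Classifiers.} Let $\rho$ give mass $r$ to a classifier of loss $0$ and mass $1-r$ to a classifier of loss $1$. Then $\delta\ge(1-r)^N\ge e^{-2rN}$.

\emph{Training points.} This is a standard testing argument. Let $d=\lfloor1/r\rfloor\ge2$. Let the inputs lie in $\{0,1\}^d$, let the label be $0$, and use the 0/1 loss. Let $\rho$ be uniform on the coordinate functions $\phi_1,\dots,\phi_d$. Under $Q$, all coordinates are independent with mean $b$. Under $P_i$, coordinate $i$ has mean $\tau$ instead. Reliability gives $P_i(\hat f=\phi_i)\ge1-\delta$, and (\ref{klbounds}) gives $\kl(\tau\|b)\le16/V$.

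Some $i$ has $Q(\hat f=\phi_i)\le1/d$. By the data processing inequality and $d^2\ge1/r$,
\[
\frac{16n}V\ge n\kl(\tau\|b)\ge\kl\left(\tfrac78\,\big\|\,\tfrac1d\right)\ge\tfrac78\ln d-0.38\ge\tfrac14\ln d\ge\tfrac18\ln\frac1r.
\]
Next, let $\alpha=\sqrt{\tau b}+\sqrt{(1-\tau)(1-b)}$. By Jensen's inequality, $\alpha\ge e^{-\kl(\tau\|b)/2}$. Summing over datasets and using the Cauchy--Schwarz inequality,
\[
2\delta\ge\sum_{\mc S}\min\{P_1(\mc S),P_2(\mc S)\}\ge\frac12\Big(\sum_{\mc S}\sqrt{P_1(\mc S)P_2(\mc S)}\Big)^2=\frac12\alpha^{4n}\ge\frac12e^{-32n/V}.
\]
So $n\ge Vk/96$. The two bounds together give $n\ge cn^\star$.
\end{proof}

\subsection{Cost when the target accuracy is unknown}
To spend a given budget $T$ well, Theorem \ref{optimal} chooses $N$ according to the desired accuracy. We now show that no rule performs equally well at all accuracies.

\begin{theorem}\label{unknown}
Let $r\le1/6$ and let $G\ge1$ be an integer. For every selection rule with at most $T$ evaluations, there are $\Delta\in\{2^{-2},\dots,2^{-G-1}\}$ and a problem with the following properties. The loss $L$ takes the three values $\frac12-\Delta$, $\frac12$, $\frac12+\Delta$ on sets of $\rho$-measure $r$, $1-2r$, $r$, and
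\[
P\big(L(\hat f)\ge L^\star+\Delta\big)\ge\frac14\exp\left(-\frac{1200\,rT\Delta^2}G\right).
\]
\end{theorem}
\begin{proof}
Consider the coin strategy from Lemma \ref{reduction}. We use Lemma \ref{mixture} with $a=1/2$, $w=3r$ and $\nu$ uniform on the three values. The law $Q$ does not depend on $\Delta$. Writing $I_\Delta$ for $I$, we will show that
\begin{equation}\label{sum}
\sum_\Delta I_\Delta/\Delta^2\le200\,T.
\end{equation}
Then some $\Delta$ has $I_\Delta\le200T\Delta^2/G$, and so $P_\mu(p_{\hat\imath}=1/2)\ge0.3\exp(-1200rT\Delta^2/G)$. The theorem follows by taking $M$ in Lemma \ref{reduction} to be a large power of $2$ and $\mc F$ to be the support of $\rho$.

Consider a toss of a coin that has already been tossed $t$ times. Let $W$ be its number of ones minus its number of zeros so far. The likelihood ratios of the biases $\frac12\pm\Delta$ against $\frac12$ are
\[
Z^\pm=(1-4\Delta^2)^{t/2}e^{\pm\beta W},\qquad\beta=\tfrac12\ln\frac{1+2\Delta}{1-2\Delta}\le3\Delta.
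\]
Under the prior $\nu$, the next outcome is a one with probability $\frac12+\Delta\omega_\Delta$, where $\omega_\Delta=(Z^+-Z^-)/(1+Z^++Z^-)$. By the chain rule, $I_\Delta$ is the $Q$-expectation of the sum, over all tosses, of
\[
\kl\left(\tfrac12\,\big\|\,\tfrac12+\Delta\omega_\Delta\right)=-\tfrac12\ln(1-4\Delta^2\omega_\Delta^2)\le4\Delta^2|\omega_\Delta|.
\]
If $t=0$, then $\omega_\Delta=0$. Otherwise put $x=\Delta\sqrt t$ and $z=|W|/\sqrt t$. We have
\[
|\omega_\Delta|\le\tanh(\beta|W|)\le\min\{1,3xz\},\qquad|\omega_\Delta|\le\max\{Z^+,Z^-\}\le e^{3xz-2x^2}.
\]
For $x>1$, these imply $|\omega_\Delta|\le(1+3z)/x$: use the first bound if $x<3z$, and the second with $e^{-x^2}\le1/x$ otherwise. For $x\le1$ we use $|\omega_\Delta|\le3xz$. The values of $x$ form a geometric sequence with ratio $2$, so $\sum_\Delta|\omega_\Delta|\le2+12z$.

The sum of $z$ over the tosses of coin $i$ is at most $2\sqrt{T_i}\,W_i^*$, where $W_i^*$ is the largest value of $|W|$ reached by that coin. Doob's inequality gives $E_Q(W_i^*)^2\le4E_QT_i$. By the Cauchy--Schwarz inequality, the expectation of this sum is at most $4E_QT_i$. So the left side of (\ref{sum}) is at most $4(2T+48T)=200T$.
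\end{proof}

Take $G=\lfloor\frac14\log_2T\rfloor$. Then, at some $\Delta$ with $T\Delta^2\ge\sqrt T/4$, the error probability is at least $\frac14\exp(-CrT\Delta^2/\ln T)$. The proof applies to every coin strategy, and hence to Bernoulli bandits. So the exponent of de Heide et al.\ \cite{deheide} has the best order that can hold for all gaps at once.

The loss is caused by not knowing $\Delta$. Suppose that $\Delta$ is known, that $r\le1/\ln^2T$, and that $rT\Delta^2\ge C$. Then Theorem \ref{optimal}(i), with $\tau=\frac12-\Delta$ and $\varepsilon=\Delta/2$, gives error probability at most $\exp(-crT\Delta^2)$ on the same problems.

\subsection{Cost when the budget holds on average}

\begin{theorem}\label{average}
Assume (\ref{range}). There is a $(\tau,\varepsilon,r,\delta)$-reliable rule with $N\le CN^\star$ and $n\le Cn^\star$ whose expected number of evaluations is at most $CVk/r$ on every problem with $\Ra(\tau)\ge r$.
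\end{theorem}
\begin{proof}
Take $\psi(p)=\sqrt p$ and $h=1/(14\sqrt V)$. Let $K$ be the least odd integer with $K\ge32\ln(4/\delta)$. Put $N=K\lceil8/r\rceil$ and $n=\lceil h^{-2}\ln(8N/\delta)\rceil$. All evaluations use independent uniform points of $\mc S$. The rule has three steps.
\begin{itemize}
\item[(i)] Divide the classifiers into $K$ groups of size $\lceil8/r\rceil$. Run the tournament in each group with budget $\lceil C/(rh^2)\rceil$, and call the winners $g_1,\dots,g_K$.
\item[(ii)] Evaluate each winner $\lceil4/h^2\rceil$ times, and let $\hat u_i$ be $\psi$ of its average. Let $\alpha$ be the median of the $\hat u_i$.
\item[(iii)] Perform up to $K$ tests. In each, choose a winner uniformly at random, evaluate it $\lceil h^{-2}\ln(8K/\delta)\rceil$ times, and return it if $\psi$ of its average is at most $\alpha+2h$. If no test succeeds, return $g_1$.
\end{itemize}
Write $u(f)=\psi(\hat L(f))$. By (\ref{tail}), Fubini's theorem and Markov's inequality, we have $\rho\{u\le\psi(\tau)+h\}\ge r/2$ except with probability $2e^{-nh^2}\le\delta/4$. Fix such a dataset.

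Call $i$ \emph{regular} if $u(g_i)\le\psi(\tau)+2h$ and $|\hat u_i-u(g_i)|\le h$. A group misses the set $\{u\le\psi(\tau)+h\}$ with probability at most $e^{-4}$. Apply Theorem \ref{tournament} with $m=1$ and $v=4$, and then (\ref{tail}). For $C$ large enough, the indices are independently regular with probability at least $1-4e^{-4}>7/8$. Hence at least $3K/4$ of them are regular, except with probability $e^{-K/32}\le\delta/4$.

In that case, at least $K/4$ regular indices have $\hat u_i\ge\alpha$, so $\alpha\le\psi(\tau)+3h$. Also, at least $K/4$ regular indices have $\hat u_i\le\alpha$, and these satisfy $u(g_i)\le\alpha+h$. So each test succeeds with probability at least $1/8$, and all tests fail with probability at most $(7/8)^K\le\delta/4$.

Except with probability $\delta/8$, no test underestimates $u$ by more than $h$. Except with unconditional probability $\delta/8$, every drawn classifier has $\psi(L(f_i))\le u(f_i)+h$. The five exceptional probabilities add up to at most $\delta$. Outside these events,
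\[
\psi(L(\hat f))\le\alpha+4h\le\psi(\tau)+7h\le\psi(\tau+\varepsilon).
\]
The expected number of tests is at most $8+K\delta/2\le C$, and each costs at most $CVk$. Steps (i) and (ii) cost at most $CVk/r$.
\end{proof}

The same proof works with $\psi(p)=\sqrt2\,p$ and $h=\varepsilon/5$, for any value of $\tau$, and the rule then does not depend on $\tau$. In a bandit, pulls replace evaluations and the two steps involving $\mc S$ are omitted. The expected number of pulls is $O(\varepsilon^{-2}k/r)$, which removes the factor $\ln(1/r)$ from the bound of \cite{gs}.

\subsection{Application of the Theorems to exhaustive selection}
\begin{itemize}
\item Cost of the full table: by the bounds on $N$ and $n$ in Theorem \ref{optimal}(ii), a reliable rule that evaluates the whole table makes at least $cVk(k+\ln(1/r))/r$ evaluations. Up to a constant, this exceeds the optimum by the factor
\[
\frac{k+\ln(1/r)}{1+r\ln^2k},
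\]
which tends to infinity as $r\to0$ or $\delta\to0$. So the improvement cannot be obtained by a better analysis of the exhaustive rule.

\item Small losses: if $\tau\le\varepsilon$, then $V\le2/\varepsilon$. At a fixed confidence level, the tournament uses $O(1/(r\varepsilon))$ evaluations, whereas the bounds of \cite{cb} prescribe a number of order $\ln(1/r)/(r\varepsilon^2)$.
\end{itemize}

\section{Conclusion}
Coupkova and Boutin \cite{cb} showed that a large Rashomon ratio justifies choosing among a few random classifiers. We strengthened their guarantee and determined, up to universal constants, how many classifiers, training points and loss evaluations this way of learning requires. A single tournament is optimal in all three respects. Under a fixed budget, the advantage of a large ratio ends at $r\approx1/\ln^2\ln(1/\delta)$, and an unknown target accuracy costs a logarithmic factor.

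Our numerical constants are large and were not optimized, so the results describe orders of growth and do not promise savings on small examples. The lower bounds are worst-case statements about rules that return a drawn classifier and access it only through its losses. It would be interesting to know how much can be gained from the structure of a particular family, such as affine classifiers or two-layer networks.

\end{document}
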